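# Anytime-Valid LLM Leaderboards with Hidden Blocks: The Exact Price of an Unknown Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-factorized $e$-processes certify model advantages on a fixed benchmark, provided that a partition of the items into independent blocks is declared in advance. We ask what certification costs when the partition is hidden and only a bound $b$ on the block size is known. We propose HB-EDGE (Hidden-Block EDGE), which controls the anytime family-wise error rate (FWER) in finite samples for every such partition and arbitrary item means. For independent win/loss comparisons on a large benchmark, with $r$ replicates and level $\alpha\to0$, we prove that hiding the partition multiplies the required number of evaluations by exactly
$$1+(b-1)\min\Big\{1,\sqrt{(\log(1/\alpha))^{1/r}-1}\Big\}+o(1).$$
HB-EDGE attains this factor, and no valid procedure improves on it. Once $r\gg\log\log(1/\alpha)$, HB-EDGE matches the known-partition optimum for every nondegenerate score distribution. Procedures based on replicate totals pay the full factor $b$ as long as $r\ll\log(1/\alpha)$.

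## 1 Introduction

The scores of a large language model (LLM) change between runs of a benchmark, so a claimed advantage needs statistical support. Gao et al. (2026) provide it with BB-EDGE, which certifies pairwise advantages while the benchmark is run repeatedly. Its speed comes from a prespecified partition of the $N$ items into independent blocks. The authors caution that this independence cannot be read off the scores. Their fallback treats each replicate as one block, and it needed about a hundred times as many replicates on GSM8K.

An evaluator may know how far dependence can reach without knowing where it lies. For example, a provider may serve items in groups of at most $b$ under a fixed but undisclosed grouping. How much does this ignorance cost, and can the replicates make up for it?

Three remedies are standard. One can inflate the variance by $b$, studentize with the replicate totals, or estimate the partition. The first loses a factor $b$ when the items are in fact independent. The second needs order $\log(1/\alpha)$ replicates to improve on the first, and the third needs order $\log N$.

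In this paper, we show that the right scale is $\log\log(1/\alpha)$. A table with $r$ replicates contains exponentially many polynomial contrasts that cancel the unknown item means. Contrasts of degree one give Student's $r-1$ degrees of freedom. Those of degree $k$ give $\binom rk-\binom r{k-1}$ more, and their common variance is the sum of the $k$th powers of the item covariances. These power sums control the variance of the benchmark mean long before the partition can be identified.

We make three contributions:

1. We construct an $e$-process that uses only the bound $b$, and prove anytime FWER control in finite samples.
2. We prove that it attains known-partition efficiency when $r\gg\log\log(1/\alpha)$, for arbitrary item means and within-block dependence. At $\alpha=1/N$, this replaces $\log N$ replicates by $\log\log N$.
3. We determine the exact price of the hidden partition for win/loss comparisons throughout the transition, with a lower bound that covers all valid procedures.

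## 2 Related Work

**Anytime-Valid Leaderboards.** We adopt the estimand and replicate model of Gao et al. (2026), along with their use of direct $e$-Holm (Hartog and Lei, 2025). Khosravi and Huo (2026) construct time-uniform rank sets as shared items accumulate. Neither work studies a hidden partition.

**Inference under Unknown Dependence.** The inflation by $b$ follows from Janson (2004). Aronow et al. (2016) maximize a variance estimate over all dependency graphs that meet degree constraints. Ibragimov and Müller (2010) apply $t$-tests to independent group estimates, which here are the replicate totals. Bai et al. (2024) and Cai (2021) learn unknown clusters from long panels. Yap (2026) treats heterogeneous means when the dependence structure is given. Our results cover panels too short for either Studentization or cluster recovery.

**Covariance Functionals and Hidden Matchings.** He et al. (2021) estimate power sums of covariances by U-statistics in order to detect dependence. We estimate the same quantities in order to bound it, using harmonic multilinear polynomials (Filmus, 2016). Passing from moments to another functional by polynomial approximation or linear programming follows Cai and Low (2011) and Kong and Valiant (2017). The logarithm in Theorem 2 parallels the rate for sparse linear functionals in Collier et al. (2017). The Gaussian likelihood ratio in our lower bound is related to the broken-sample problem (Bai and Hsing, 2005), although we need it in growing dimension and at vanishing error levels.

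## 3 Statistical Framework for Leaderboards with Hidden Blocks

**Sequential Evaluation.** Each replicate scores $L$ models in $[0,1]$ on the same $N$ items. Fix one of the $H=L(L-1)$ directions $e=(a\to a')$. Let $X_{i,s}\in[-1,1]$ be the score of $a$ minus that of $a'$ on item $i$ in replicate $s$. Define
$$\Delta=\frac1N\sum_i\mathbb EX_{i,1},\qquad \Sigma_{ij}=\operatorname{Cov}(X_{i,1},X_{j,1}),\qquad v=\frac1N\sum_{i,j}\Sigma_{ij}.$$
For a margin $\tau\in[0,1)$, certifying $e$ means rejecting the null $\Delta\le\tau$. Individual item means are unrestricted.

**Hidden Blocks.** The items split into independent blocks of size at most $b$, where $2\le b<N$. The evaluator knows $b$ but not the blocks. We call a procedure *valid* if, for every such partition and score distribution, the probability that it ever certifies a false edge is at most $\alpha$.

**Efficiency.** Write $\ell=\log(1/\alpha)$. For $\Delta>\tau$, we measure the evaluation budget $rN$ by
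$$\theta_N=\frac{rN(\Delta-\tau)^2}{2v\ell}.$$
Proposition 1 shows that a limiting budget of at least one is necessary even with a known partition. Asymptotic statements keep $b$ and $L$ fixed and assume
$$N\to\infty,\qquad \ell\to\infty,\qquad \ell=N^{o(1)},\qquad 2\le r\le e^{o(\ell)}.\tag{R}$$
This regime includes every level $\alpha$ that decays polynomially in $N$.

## 4 Methodology

Weight-proportional stakes put the same stake on every item. The partition therefore enters the evidence only through its variance penalty and the range of permitted stakes. HB-EDGE replaces that penalty in three steps.

**Replicate Contrasts.** For $1\le k\le r/2$, consider the polynomials
$$f(x)=\sum_{I\subseteq[r],\,|I|=k}f_I\prod_{s\in I}x_s\qquad\text{with}\qquad\sum_{s=1}^r\partial_sf=0.$$
They are unchanged when a constant is added to every coordinate. By rank–nullity, they form a space of dimension at least $p_k=\binom rk-\binom r{k-1}$. Choose $f_1,\dots,f_{p_k}$ with orthonormal coefficient vectors, and set $\phi_k=p_k^{-1/2}(f_1,\dots,f_{p_k})$. With $X_i=(X_{i,1},\dots,X_{i,r})$, compute
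$$\widehat w_k=\frac1N\Big\|\sum_i\phi_k(X_i)\Big\|^2,\qquad \widehat d_k=\frac1N\sum_i\|\phi_k(X_i)\|^2.$$
These are unbiased for
$$w_k=\frac1N\sum_{i,j}\Sigma_{ij}^k,\qquad d_k=\frac1N\sum_i\Sigma_{ii}^k,$$
where powers are taken entrywise. In particular, $w_1=v$, and $N\widehat w_1$ is the sample variance of the replicate totals.

**Variance Certificate.** Put
$$\eta=\frac{\alpha}{2H},\qquad t=t_r=\log\frac{2r^3}{\eta},\qquad \kappa_k=\Big(\frac{b(k+1)^2t^2}{N}\Big)^{1/4}.$$
A *candidate* consists of a probability measure $\mu$ on $[0,1]$ and a measure $\omega$ of mass $b-1$ on $[-1,1]$. They represent the item variances and the within-block covariances. Write $d_k'=\int x^k\,d\mu$, $u_k'=\int x^k\,d\omega$ and $w_k'=d_k'+u_k'$. The candidate is *feasible* if, for all $1\le k\le r/2$,
$$0\le w_k'\le bd_k',\qquad|\widehat d_k-d_k'|\le\kappa_k^2,\qquad\Big|\sqrt{\widehat w_k}-\sqrt{w_k'}\Big|\le2\sqrt{\frac{w_k't}{p_k}}+3\sqrt b\,(\kappa_k+\kappa_k^2).\tag1$$
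The last condition confines $w_k'$ to an interval, so all constraints are linear in $(\mu,\omega)$. Let $\bar v_r$ be the supremum of $w_1'$ over feasible candidates. Set $\bar v_r=b$ if there are none or if $r=1$.

**Evidence and Confidence Graph.** Let $\psi(\lambda)=(e^{2b\lambda}-1-2b\lambda)/(2b)^2$ and $\lambda_g=\ell\sqrt{2/(Ng)}$. Define
$$M_r(u)=\sum_{g\ge1}\frac{\exp\{\lambda_g\sum_{s\le r}\sum_i(X_{i,s}-\tau)-rNu\,\psi(\lambda_g)\}}{g(g+1)},\qquad E_{e,r}=\frac12\min\Big\{M_r(\bar v_r),\frac1\eta\Big\}.$$
Following direct $e$-Holm, HB-EDGE certifies $e$ at replicate $r$ when
$$E_{e,r}\ge\frac1\alpha+\sum_{e'}\Big(\frac1\alpha-E_{e',r}\Big)_+.\tag2$$

## 5 Theoretical Analysis

We first fix the known-partition benchmark. We then establish validity, efficiency and the exact price. All proofs are in Appendix A.

**Assumption 1.** The replicates are independent and identically distributed. There is a fixed partition of the items into blocks of size at most $b$ whose score vectors are mutually independent within a replicate.

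**Remark 1.** Some bound on the block size is necessary. Take $\tau=0$ and any alternative, and replace each replicate by the all-$(-1)$ vector with probability $\Delta/(1+\Delta)$. The result is a one-block null. A procedure valid for it has power at most $\alpha(1+\Delta)^r$, however large $N$ is.

**Proposition 1.** *Under Assumption 1 and (R), suppose $v\to v_0>0$ and $\theta_N\to\theta\in(0,1)$. Then every level-$\alpha$ test of $\Delta\le\tau$ has power tending to zero, even if it is given the partition.*

**Theorem 1.** *Under Assumption 1, for every $N$ and $\alpha\in(0,1)$, the process $E_{e,r}$ is an $e$-process for the null $\Delta\le\tau$. The probability that HB-EDGE ever certifies a false edge is at most $\alpha$.*

The next result bounds the slack of the variance certificate for every score distribution.

**Theorem 2.** *There is a universal constant $C$ such that, under Assumption 1, with probability at least $1-\eta$,*
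$$v\le\bar v_r\le v+Cb\sqrt{\frac{\log t_r}{\min\{r,\log(N/b)\}}}\qquad\text{for all }r\ge2.\tag3$$
*Suppose also that (R) holds, $r/\log\ell\to\infty$, $v\to v_0>0$ and $\liminf\theta_N>1$. Then HB-EDGE certifies $e$ at replicate $r$ with probability tending to one.*

To describe the transition at $r\asymp\log\ell$, take $\tau=0$. Fix a finitely supported law $F$ on $[-1,1]$ with mean zero and variance $\sigma^2>0$. Under the alternative $Q_\Delta$, all $X_{i,s}$ are independent with mass function $(1+\Delta x/\sigma^2)F(x)$, which has mean $\Delta$. The two scores are the positive and negative parts of $X_{i,s}$, and all other models have constant scores. The feared dependence is thus absent, but a valid procedure must still guard against it. Win/loss comparisons correspond to $F$ uniform on $\{-1,1\}$, for which $\sigma^2=1$.

**Theorem 3.** *Under $Q_\Delta$ and (R), suppose $\theta_N\to\theta\in(0,\infty)$ and $r/\log\ell\to c\in[0,\infty]$. Let*
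$$\varrho(c)=\min\big\{1,\sqrt{e^{1/c}-1}\big\},\qquad\varrho(0)=1,\quad\varrho(\infty)=0.$$

1. *If $\theta>1+(b-1)\varrho(c)$, then HB-EDGE certifies $e$ at replicate $r$ with probability tending to one.*
2. *If $\theta<1+(b-1)\min\{\varrho(c),\sigma^2\}$, then every valid procedure certifies $e$ by replicate $r$ with probability tending to zero.*
3. *For win/loss comparisons with $r=o(\ell)$ and $\theta<b$, every valid procedure that uses only the replicate totals $\sum_iX_{i,s}$ certifies $e$ by replicate $r$ with probability tending to zero.*

For win/loss comparisons, the exact price is therefore $1+(b-1)\varrho(c)$. It equals $b$ up to $r=\log_2\ell$, so variance inflation is optimal in that range. It then decreases continuously, and it tends to one exactly when $r/\log\ell\to\infty$. The same formula is exact for any $F$ once $\varrho(c)\le\sigma^2$. Since $\varrho(c)\sim c^{-1/2}$ for large $c$, the order $b\sqrt{\log t_r/r}$ in (3) cannot be improved in this window.

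Part 3 covers the one-block fallback and any valid $t$-type test on replicate totals, so the separation from these methods is exponential. The gain does not come from finding the blocks. A win/loss table holds at most $rN$ bits, while a uniformly random partition into blocks of size $b$ has entropy $(1-1/b+o(1))N\log N$.

## 6 Conclusion

A bound on the block size can replace a declared partition. The cost falls from a factor $b$ to a factor one along an explicit curve, on the scale of $\log\log(1/\alpha)$ replicates. A single anytime-valid procedure attains the whole curve.

**Limitation.** These results are theoretical, and we report no experiments. Validity holds at every sample size, but the constants in (1) are too conservative to give gains on benchmarks of current size. For general $F$, the two thresholds in Theorem 3 differ when $\varrho(c)>\sigma^2$. The hidden partition must also stay the same across replicates.

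## Appendix A: Proofs

### A.1 Proof of Proposition 1

If a test rejects with probability at most $\alpha=e^{-\ell}$ under $P$, then for every $\varepsilon>0$,
$$Q(\text{reject})\le Q\Big(\log\frac{dQ}{dP}>(1-\varepsilon)\ell\Big)+e^{-\varepsilon\ell}.\tag4$$

Let $Q$ be the true law, and write $\widetilde X_{i,s}=X_{i,s}-\mathbb EX_{i,s}$. Choose $z>1$ with $z^2\theta<1$, and put $\lambda=z(\Delta-\tau)/v$, which tends to zero. Define $P$ by tilting each replicate by $\exp(-\lambda\sum_iX_{i,s})$. This preserves the partition.

The function $K(\lambda)=\log\mathbb E\exp(-\lambda\sum_i\widetilde X_{i,1})$ is a sum over bounded blocks, so $K'''=O(N)$ uniformly. The benchmark mean under $P$ is therefore $\Delta-\lambda v+O(\lambda^2)$, which is eventually at most $\tau$. Under $Q$,
$$\log\frac{dQ}{dP}=\lambda\sum_{i,s}\widetilde X_{i,s}+rK(\lambda)$$
has mean $(z^2\theta+o(1))\ell$ and variance $rN\lambda^2v=O(\ell)$. Chebyshev's inequality and (4) finish the proof. ∎

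### A.2 Concentration of the replicate contrasts

**Lemma 1.** *For $1\le k\le r/2$ and all items $i,j$,*
$$\mathbb E\phi_k(X_i)=0,\qquad\mathbb E\,\phi_k(X_i)\phi_k(X_j)^\top=\frac{\Sigma_{ij}^k}{p_k}\,\mathrm{Id},\qquad\|\phi_k(X_i)\|^2\le k+1.$$
*Moreover, $0\le w_k\le bd_k\le b$.*

*Proof.* Translation invariance gives $\phi_k(X_i)=\phi_k(\widetilde X_i)$. The replicates are independent and centred, so each monomial has mean zero. For $|I|=|I'|=k$,
$$\mathbb E\Big[\prod_{s\in I}\widetilde X_{i,s}\prod_{s\in I'}\widetilde X_{j,s}\Big]=\Sigma_{ij}^k\,\mathbf 1\{I=I'\}.$$
Orthonormality of the coefficients gives the covariance formula. For $x\in[-1,1]^r$, Bessel's inequality gives
$$\|\phi_k(x)\|^2\le\frac{\binom rk}{p_k}=\frac{r-k+1}{r-2k+1}\le k+1.$$
Finally, $w_k=\mathbb E\widehat w_k\ge0$. Summing $|\Sigma_{ij}|^k\le(\Sigma_{ii}^k+\Sigma_{jj}^k)/2$ within blocks gives $w_k\le bd_k$, and $\Sigma_{ii}\le1$ gives $d_k\le1$. ∎

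Define the *true candidate* as follows. The measure $\mu$ puts mass $1/N$ at each $\Sigma_{ii}$. The measure $\omega$ puts mass $1/N$ at $\Sigma_{ij}$ for each ordered pair $i\ne j$ in a common block, and its remaining mass at zero. Its moments are $d_k$ and $u_k=w_k-d_k$. Let $\Omega$ be the event that it is feasible at every $r\ge2$.

**Lemma 2.** $\mathbb P(\Omega)\ge1-\eta$.

*Proof.* We use the following case of Klein and Rio (2005, Theorems 1.1 and 1.2 and Corollary 1.1). Let $\Phi_m$ be independent centred Euclidean vectors with $\|\Phi_m\|\le\beta$. Put $Z=\|\sum_m\Phi_m\|$, and let $\nu\ge\|\operatorname{Cov}(\sum_m\Phi_m)\|_{\rm op}+2\beta\,\mathbb EZ$. Then
$$\operatorname{Var}Z\le\nu,\qquad\mathbb P(|Z-\mathbb EZ|\ge x)\le2\exp\Big(-\frac{x^2}{2\nu+3\beta x}\Big).$$

Fix $r$ and $k$. For each hidden block $C_m$, take $\Phi_m=N^{-1/2}\sum_{i\in C_m}\phi_k(X_i)$, so that $Z^2=\widehat w_k$. Lemma 1 allows
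$$\beta=b\sqrt{(k+1)/N},\qquad\nu=w_k/p_k+2\beta\sqrt{w_k}.$$
Since $\mathbb EZ^2=w_k$, the variance bound gives $0\le\sqrt{w_k}-\mathbb EZ\le\sqrt\nu$. We also have $t\ge3$ and $\beta t\le\sqrt b\,\kappa_k^2$. Hence, with probability at least $1-2e^{-t}$,
$$|Z-\sqrt{w_k}|\le(\sqrt{2t}+1)\sqrt\nu+3\beta t\le2\sqrt{\nu t}+3\beta t\le2\sqrt{\frac{w_kt}{p_k}}+3\sqrt b\,(\kappa_k+\kappa_k^2).$$

Next, $\widehat d_k$ is a sum of independent block terms with ranges at most $|C_m|(k+1)/N$. By Hoeffding's inequality, with probability at least $1-2e^{-t}$,
$$|\widehat d_k-d_k|\le(k+1)\sqrt{bt/(2N)}\le\kappa_k^2.$$
The total failure probability is at most $\sum_{r\ge2}2re^{-t_r}=\eta\sum_{r\ge2}r^{-2}\le\eta$. ∎

### A.3 Proof of Theorem 1

A centred block total $Y$ is at most $2b$, so Bennett's bound gives $\log\mathbb Ee^{\lambda Y}\le\operatorname{Var}(Y)\psi(\lambda)$ for $\lambda\ge0$. The block variances sum to $Nv$. Under the null, $M_r(v)$ is therefore a nonnegative supermartingale starting at one, in the filtration generated by all scores.

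On $\Omega$ we have $\bar v_r\ge v$, and $M_r$ is decreasing in its argument. Thus, for all $r$,
$$E_{e,r}\le\tfrac12M_r(v)+\tfrac1{2\eta}\mathbf 1_{\Omega^c}.$$
Optional stopping and Lemma 2 give $\mathbb EE_{e,T}\le1$ for every finite stopping time $T$.

If a true null satisfies (2), then the sum of $E_{e',r}-1/\alpha$ over all true nulls is nonnegative. Their average $e$-value is then at least $1/\alpha$. Let $T$ be the first time this average reaches $1/\alpha$. Markov's inequality at $T\wedge R$ gives $\mathbb P(T\le R)\le\alpha$ for every $R$, and we let $R\to\infty$. ∎

### A.4 Proof of Theorem 2

**Lemma 3.** *On $\Omega$, every feasible candidate satisfies, for $1\le k\le r/2$,*
$$|d_k'-d_k|\le2\kappa_k,\qquad|u_k'-u_k|\le8bd_k\sqrt{t/p_k}+34b\kappa_k.$$

*Proof.* Both claims are trivial if $\kappa_k>1$, so assume $\kappa_k\le1$. The first follows from (1). Put $y=\sqrt{t/p_k}$. If $y>1$, then $|w_k'-w_k|\le b\max\{d_k,d_k'\}\le bd_k+2b\kappa_k$.

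If $y\le1$, applying (1) to both candidates gives
$$\big|\sqrt{w_k'}-\sqrt{w_k}\big|\le2y\big(\sqrt{w_k'}+\sqrt{w_k}\big)+12\sqrt b\,\kappa_k.$$
Multiplying by $\sqrt{w_k'}+\sqrt{w_k}\le2\sqrt b$ yields
$$|w_k'-w_k|\le4y(w_k'+w_k)+24b\kappa_k\le8bd_ky+32b\kappa_k.$$
In either case, adding $|d_k'-d_k|$ proves the second claim. ∎

**Lemma 4.** *Under (R), suppose $\bar v_r\le u+o(1)$ on $\Omega$ for a constant $u>0$. If $\Delta>\tau$ and $\liminf rN(\Delta-\tau)^2/(2u\ell)>1$, then HB-EDGE certifies $e$ at replicate $r$ with probability tending to one.*

*Proof.* Keep only the term $g=\lceil ru\ell\rceil$ of $M_r$. Its stake satisfies $\lambda_g\sim\sqrt{2\ell/(rNu)}\to0$, and its weight is $e^{-o(\ell)}$. For some $\varepsilon>0$, its linear term eventually has mean at least $(2+\varepsilon)\ell$. The variance of that term is at most $\lambda_g^2rNb=O(\ell)$. On $\Omega$, the penalty is at most $(1+o(1))\ell$.

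With probability tending to one, we therefore have $\log M_r(\bar v_r)\ge(1+\varepsilon/2)\ell\ge\log(1/\eta)$. Then $E_{e,r}=H/\alpha$, which is at least the right side of (2). ∎

*Proof of Theorem 2.* Work on $\Omega$, where $v\le\bar v_r\le b$. Put $r_*=\min\{r,\log(N/b)\}$. If $r_*<100\log t$, then (3) holds with $C=10$. Otherwise set
$$n=\lfloor r_*/50\rfloor,\qquad j_0=\lceil\log t\rceil\le n.$$
Consider the polynomial
$$U(x)=x\,\mathbb P\big(\mathrm{Bin}(n,x^2)\ge j_0\big)=\sum_{j=j_0}^na_jx^{2j+1},\qquad a_j=(-1)^{j-j_0}\binom{j-1}{j_0-1}\binom nj,$$
where the expansion is inclusion–exclusion. We bound its approximation error and the two error terms of Lemma 3.

*Approximation error.* Since $\mathbb E(1+\mathrm{Bin}(n,x^2))^{-1}\le1/(nx^2)$, Markov's inequality gives, on $[-1,1]$,
$$|x-U(x)|\le|x|\min\Big\{1,\frac{j_0}{nx^2}\Big\}\le\sqrt{\frac{j_0}n}.$$

*Sampling error.* For $k=2j+1\le3j\le3r/50$, we have $p_k\ge\frac12\binom rk\ge\frac12(r/(3j))^{2j+1}$. We also have $|a_j|\le(2en/j)^j$, $6en/r\le e^{-1}$ and $\sqrt t\le e^{j/2}$. Therefore
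$$\sum_{j=j_0}^n|a_j|\sqrt{\frac t{p_{2j+1}}}\le\sum_{j=j_0}^n\sqrt{\frac{6jt}r}\Big(\frac{6en}r\Big)^j\le\sqrt{\frac6r}\sum_{j\ge1}\sqrt j\,e^{-j/2}=O(r^{-1/2}).$$

*Remainder.* We have $\sum_j|a_j|\le3^n$, $t\le e^n$ and $b/N\le e^{-r_*}$. Hence both $\kappa_1$ and $\sum_j|a_j|\kappa_{2j+1}$ are at most
$$3^n\sqrt{(2n+2)t}\;e^{-r_*/4}\le e^{3n-r_*/4}\le e^{-r_*/6}.$$

For any feasible candidate,
$$w_1'-v\le|d_1'-d_1|+2(b-1)\sup_{|x|\le1}|x-U(x)|+\sum_j|a_j|\,|u'_{2j+1}-u_{2j+1}|.$$
Lemma 3 and the three bounds make the right side $O(b\sqrt{\log t/r_*})$, with a universal constant. This proves (3).

Under (R), $t_r\sim\ell$ and $\log\ell=o(\log N)$. If $r/\log\ell\to\infty$, then (3) gives $\bar v_r\le v_0+o(1)$ on $\Omega$, and Lemma 4 applies. ∎

### A.5 A local limit theorem in slowly growing dimension

The lower bound needs relative, rather than additive, control of point probabilities. We obtain it by the classical tilting argument.

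**Lemma 5.** *For each $n$, let $Y_1,\dots,Y_n$ be i.i.d. in $\mathbb Z^K$, with $\|Y_1\|\le b$, mean $\bar y$ and covariance $\Gamma$. Suppose $b$ is fixed and $K\le n^{o(1)}$. Suppose also that the origin and each standard basis vector have probability at least $q=n^{-o(1)}$. Then, uniformly over $x\in\mathbb Z^K$ with $\|x-n\bar y\|\le n^{0.55}$,*
$$\mathbb P\Big(\sum_mY_m=x\Big)=(1+o(1))\,\varphi(x),$$
*where $\varphi$ is the $\mathcal N(n\bar y,n\Gamma)$ density.*

*Proof.* The identity $\xi^\top\Gamma\xi=\frac12\mathbb E(\xi^\top(Y_1-Y_2))^2$ gives $\Gamma\succeq q^2\mathrm{Id}$, and boundedness gives $\Gamma\preceq b^2\mathrm{Id}$. Thus $h=(n\Gamma)^{-1}(x-n\bar y)$ eventually has norm at most $n^{-2/5}$. With $\mathcal M(z)=\mathbb Ee^{z^\top(Y_1-\bar y)}$ and $z=h+\mathrm i\xi$, Fourier inversion reads
$$\mathbb P\Big(\sum_mY_m=x\Big)=(2\pi)^{-K}\int_{[-\pi,\pi]^K}\mathcal M(z)^ne^{-nz^\top\Gamma h}\,d\xi.$$

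On the ball $\|\xi\|\le n^{-2/5}$, we have $\log\mathcal M(z)=\frac12z^\top\Gamma z+O(\|z\|^3)$, with a constant depending only on $b$. The integrand there equals
$$(1+O(n^{-1/5}))\,e^{-nh^\top\Gamma h/2}\,e^{-n\xi^\top\Gamma\xi/2}.$$
The ball carries a fraction $1-o(1)$ of the full Gaussian integral, because $\operatorname{tr}((n\Gamma)^{-1})\le K/(nq^2)=o(n^{-4/5})$. It therefore contributes $(1+o(1))\varphi(x)$.

After tilting by $h$, the origin and the basis vectors still have probability at least $q/2$. Hence
$$\Big|\frac{\mathcal M(z)}{\mathcal M(h)}\Big|^2\le1-\frac{q^2}2\sum_j(1-\cos\xi_j)\le1-\frac{q^2\|\xi\|^2}{\pi^2}.$$
The region outside the ball contributes at most $e^{-nh^\top\Gamma h/2}\exp(-n^{1/5-o(1)})$. This is $o(\varphi(x))$, since $\det(2\pi n\Gamma)^{-1/2}\ge\exp(-n^{o(1)})$. ∎

### A.6 Proof of Theorem 3

**Part 1.** Under $Q_\Delta$, we have $v\to\sigma^2$, $d_k=v^k$ and $u_k=0$. By Lemma 4, it suffices to show that, on $\Omega$,
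$$\bar v_r\le\sigma^2\{1+(b-1)\varrho(c)\}+o(1).\tag5$$
For $c=\infty$, this follows from Theorem 2. For $c\le1/\log2$, it follows from $w_1'\le bd_1'\le b(v+2\kappa_1)$.

In the remaining case, $\varrho=\varrho(c)\in(0,1)$. Let $q=\varrho^2/(1+\varrho^2)<1/2$, and take the even degree $k=2\lceil qr/2\rceil$. Stirling's formula and the identity $1/c=\log(1+\varrho^2)$ give
$$\log p_k=r\log(1+\varrho^2)-qr\log\varrho^2+o(r),\qquad\log t=r\log(1+\varrho^2)+o(r).$$
Thus $(t/p_k)^{1/(2k)}\to\varrho$. Also $k\to\infty$, $k=o(\log N)$ and $\kappa_k=N^{-1/4+o(1)}$, so $\kappa_k^{1/k}\to0$. By Jensen's inequality and Lemma 3, every feasible candidate satisfies
$$\frac{u_1'}{b-1}\le\Big(\frac{u_k'}{b-1}\Big)^{1/k}\le16^{1/k}v\,(t/p_k)^{1/(2k)}+(68\kappa_k)^{1/k}\longrightarrow\sigma^2\varrho.$$
Adding $d_1'\le v+2\kappa_1$ proves (5).

**Part 2.** For $c=\infty$, use Proposition 1. Otherwise $r=O(\log\ell)=o(\log N)$. Fix $0<\rho<\min\{\varrho(c),\sigma^2\}$ with $\theta<1+(b-1)\rho$. Put $\gamma_k=1+(b-1)\rho^k$. Since $c\log(1+\rho^2)<1$,
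$$\sum_{k=1}^r\binom rk(\gamma_k-1)^2\le b^2(1+\rho^2)^r=o(\ell).\tag6$$

*The null mixture.* Draw a uniformly random partition into blocks of size $b$. For each block and replicate, draw an independent uniform sign $\zeta$. Given $\zeta$, draw the entries of the block independently from the mass function $(1+\zeta\sqrt\rho\,x/\sigma)F(x)$. This is positive on the support of $F$ because $\rho<\sigma^2$.

Each entry has law $F$, and two entries of one block have joint law
$$(1+\rho xy/\sigma^2)F(x)F(y).\tag7$$
Given the partition, this is a null satisfying Assumption 1. A valid procedure therefore certifies $e$ with probability at most $\alpha$ under the mixture $P$.

If $b$ does not divide $N$, make the leftover items singletons with law $F$. They cancel from $dQ_0/dP$, where $Q_0$ is the law with $\Delta=0$. They change the number of items by less than $b$, so we may assume that $b$ divides $N$.

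*The likelihood ratio.* The rows $X_i$ are exchangeable under both $P$ and $Q_0$. Hence $dQ_0/dP$ is the ratio of the probabilities of the observed row-pattern counts. Drop one reference pattern, leaving $K=|\operatorname{supp}F|^r-1=N^{o(1)}$ counts.

The count vector is a sum of $N/b$ i.i.d. vectors under $P$ and of $N$ i.i.d. vectors under $Q_0$, with the same total mean. In both cases a summand equals the origin, or any given basis vector, with probability at least $e^{-O(r)}=N^{-o(1)}$. Under $Q_\Delta$, we have $\Delta=N^{-1/2+o(1)}$, so the counts lie within $(N/b)^{0.55}$ of this mean with probability tending to one. On that event, Lemma 5 applies to both laws.

To evaluate the ratio of Gaussian densities, extend $1$ and $x/\sigma$ to an orthonormal basis of $L^2(F)$, and take $r$-fold tensor products. Sum each nonconstant product over the rows and divide by $\sqrt N$. This is an invertible affine transformation of the counts. The new coordinates are centred under both laws and have identity covariance under $Q_0$. By (7), they are also uncorrelated under $P$. Only the coordinates
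$$G_I=N^{-1/2}\sum_i\prod_{s\in I}\frac{X_{i,s}}\sigma,\qquad\varnothing\ne I\subseteq[r],$$
change their variance, which becomes $\gamma_{|I|}$. With $Q_\Delta$-probability tending to one, we obtain
$$\log\frac{dQ_0}{dP}=\Lambda+o(1),\qquad\Lambda=\frac12\sum_{I\ne\varnothing}\Big\{\log\gamma_{|I|}-\Big(1-\frac1{\gamma_{|I|}}\Big)G_I^2\Big\}.\tag8$$

*Behaviour under the alternative.* Under $Q_\Delta$, the mean of $G_I$ is $\sqrt N(\Delta/\sigma)^{|I|}$. The squared means with $|I|=1$ sum to $(2\theta+o(1))\ell$, and all other means are at most $N^{-1/2+o(1)}$.

The summands of $G_I$ are bounded by $\sigma^{-r}=N^{o(1)}$, and a row has density $1+O(r\Delta)$ relative to $Q_0$. Consequently, the covariance of $(G_I)$ differs from the identity by at most $N^{-1/2+o(1)}$ in each entry. The same bound holds for all joint cumulants of orders three and four.

There are only $N^{o(1)}$ coordinates. Up to $o(1)$, the mean and variance of $\Lambda$ are therefore those obtained from independent unit-variance Gaussians with the same means. Using (6) and $0\le\log\gamma-1+1/\gamma\le(\gamma-1)^2$ for $\gamma\ge1$, we get
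$$\mathbb E\Lambda=-\Big(1-\frac1{\gamma_1}\Big)\theta\ell+o(\ell),\qquad\operatorname{Var}\Lambda=O(\ell).$$

Finally, $\log(dQ_\Delta/dQ_0)=\sum_{i,s}\log(1+\Delta X_{i,s}/\sigma^2)$ has mean $\theta\ell+o(\ell)$ and variance $O(\ell)$. Adding the two log likelihood ratios gives
$$\frac1\ell\log\frac{dQ_\Delta}{dP}\longrightarrow\frac\theta{\gamma_1}<1$$
in $Q_\Delta$-probability. Inequality (4) proves Part 2.

**Part 3.** Fix $\rho\in(0,1)$ with $\theta<\gamma_1$, and use the same null with any fixed partition into blocks of size $b$. Any leftover singletons may be revealed to the procedure separately. The replicate totals are independent, and each is determined by its number of wins.

Apply Lemma 5 with $K=1$ to each replicate. By Chebyshev's inequality and $r=N^{o(1)}$, all $r$ counts lie in the required range with $Q_\Delta$-probability tending to one. The log likelihood ratio of the totals is then (8) with the sum restricted to $|I|=1$ and with error $o(r)$. The bound $r(\gamma_1-1)^2=o(\ell)$ replaces (6).

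For win/loss data, $dQ_\Delta/dQ_0$ is itself a function of the totals. The calculation in Part 2 again gives the limit $\theta/\gamma_1<1$, and (4) completes the proof. ∎
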